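# A NOTE ON THE EXCEPTIONAL SETS OF DELTA SEQUENCE DENSITY ESTIMATORS UNDER UNIFORM MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the subsets of $[0,1]$ on which a delta sequence estimator of Fejér type can lose the iid rate of mean square convergence, when the observations are strictly stationary and uniformly mixing and have a bounded Lipschitz density. If no mixing rate is assumed, these are exactly the sets covered infinitely often by unions of $M_k$ intervals of length $2^{-2^k}$ with $\sum_k 2^{-k}(\ln M_k)^2<\infty$. Other estimators do no better: given a finite measure carried by such a set, every estimator loses the rate almost everywhere for some uniformly mixing sequence. The critical Hausdorff gauges are $\exp(-c\sqrt{\ln(1/t)})$. The same questions are settled for mixing rates $O((\ln n)^{-\gamma})$.

AMS Subject Classification: Primary 62G07; Secondary 60G10, 28A78.
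Key words and phrases: Delta sequences, uniform mixing, exceptional sets, lower bounds, Hausdorff measure.

## 1. Introduction and Definitions.

For a random sample from a density that is Lipschitz of order $\lambda<1$, Walter and Blum (1979) showed that delta sequences of Fejér type give mean square error $O(n^{-2\lambda/(1+2\lambda)})$. This order is optimal by Farrell (1972). Ahmad (1980) carried the question over to mixing observations. For uniform mixing, his Theorem 2.4 gives the same rate when $\sum_n\phi(n)^{1-1/r}<\infty$ for some $r>1$.

Weaker conditions are now available. Variances of partial sums grow at most linearly when the maximal correlations satisfy $\sum_i\rho(2^i)<\infty$, see Ibragimov (1975). Zhao and Lin (2013, Theorem 4.1) obtain the iid order for the variance of kernel estimators under this condition. It covers $\phi(n)=O((\ln n)^{-\gamma})$ with $\gamma>2$, and it is the best condition for the pointwise problem that we know in the literature. For integrated risks under conditions of absolute regularity type, see Viennet (1997) and Dedecker and Merlevède (2016).

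Here we ask what remains of the pointwise theorem when the mixing is slower still, or has no stated rate. The answer is a description of the sets of points at which it can fail.

**Definition 1.1.** *Let $\{X_n\}$ be strictly stationary, extended if necessary to all integers $n$, and let $\mathcal F_s=\sigma(X_t,t\le s)$. Let $\phi(n)$ be the least number such that $|P(AB)-P(A)P(B)|\le\phi(n)P(A)$ for all $A\in\mathcal F_0$ and $B\in\sigma(X_t,t\ge n)$. The sequence is uniformly mixing if $\phi(n)\to0$.*

This is the $\phi_2$-mixing of Ahmad (1980). If $Y$ is $\mathcal F_0$-measurable and $Z$ is $\sigma(X_t,t\ge n)$-measurable, then

$$|E(Z|\mathcal F_0)-EZ|\le2\phi(n)\|Z\|_\infty,\qquad |\mathrm{Cov}(Y,Z)|\le2\phi(n)^{1/2}\|Y\|_2\|Z\|_2, \tag{1.1}$$

see Ibragimov and Linnik (1971, Section 17.2).

Fix $\lambda>0$ and put $I=[0,1]$. Let $s$ be the largest integer smaller than $\lambda$. We write $\mathrm{Lip}(\lambda)$ for the bounded functions on $R$ with $s$ bounded derivatives, the $s$-th being Lipschitz of order $\lambda-s$.

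**Definition 1.2.** *A sequence of measurable functions $\{\delta_m(x,t)\}$ on $I\times R$ is a delta sequence of Fejér type if:*

*(i) $\int\delta_m(x,t)dt=1$ and $|\delta_m(x,t)|\le Am/(1+m^2(x-t)^2)$ for some constant $A$;*

*(ii) $\sup_{x\in I}|\int\delta_m(x,t)f(t)dt-f(x)|=O(m^{-\lambda})$ for each $f\in\mathrm{Lip}(\lambda)$.*

For $\lambda<1$, (ii) follows from (i), so the sequences considered by Walter and Blum are included. Since negative values are allowed, so are bounded, compactly supported kernels of sufficiently high order, for any $\lambda$. The estimator is

$$\hat f_n(x)=n^{-1}\sum_{t=1}^n\delta_m(x,X_t),\qquad m=m(n)=[n^{1/(1+2\lambda)}]. \tag{1.2}$$

**Definition 1.3.** *Let $\{X_n\}$ have marginal density $f\in\mathrm{Lip}(\lambda)$. An estimator is a sequence $\tilde f=\{\tilde f_n\}$ of measurable functions of $(x,X_1,\dots,X_n)$. Its exceptional set is*

$$\mathcal E(\tilde f)=\{x\in I:\ \limsup_{n\to\infty}n^{2\lambda/(1+2\lambda)}E[\tilde f_n(x)-f(x)]^2=\infty\}.$$

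**Definition 1.4.** *Put $h_k=2^{-2^k}$, and call the intervals $[rh_k,(r+1)h_k]\subset I$, with $r$ an integer, the $k$-cells. Suppose that $D\subset\limsup_kD_k$, where $D_k$ is a union of at most $M_k$ $k$-cells and $M_k\ge1$. The set $D$ is called:*

*(i) thin if this can be arranged with $\sum_k2^{-k}(\ln M_k)^2<\infty$;*

*(ii) $\gamma$-thin, where $0<\gamma<1/2$, if this can be arranged with $\ln M_k=O(2^{k(1/2-\gamma)})$.*

We prove that a subset of $I$ is contained in $\mathcal E(\hat f)$ for some uniformly mixing sequence with density in $\mathrm{Lip}(\lambda)$ if and only if it is thin. Under $\phi(n)=O((\ln n)^{-\gamma})$ the same holds with $\gamma$-thin sets when $\gamma<1/2$, and at $\gamma=1/2$ the exceptional set disappears. We also prove a matching lower bound for arbitrary estimators, and express the results in terms of Hausdorff measure.

Several ideas are borrowed. The stopping argument in Section 2 is Ottaviani's, as used for uniform mixing by Peligrad (1985). The comparison of variances at successive dyadic lengths follows Ibragimov (1975). That these comparisons should be square summable is suggested by the Ibragimov–Solev criterion for Gaussian sequences, see Ibragimov and Rozanov (1978, Chapter IV) and its use in Bradley (2011). The sign sequences of Section 3 resemble the majority chains of Bramson and Kalikow (1993), and their memory is controlled by squared variations, as in Johansson and Öberg (2003). The lower bound combines Le Cam's two point method with randomization over infinitely many scales, a device found in Antos and Lugosi (1998).

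We write $S_N(g)=\sum_{t=1}^Ng(X_t)$ and $Eg=Eg(X_1)$. The constant $C$ may change from line to line. It may depend on $\lambda$, $A$, the density and the function $\phi$. Inequalities between conditional expectations hold almost surely.

## 2. Rates of Mean Square Error Outside Thin Sets.

**THEOREM 2.1.** *Let $\{X_n\}$ be strictly stationary with marginal density $f\in\mathrm{Lip}(\lambda)$, and let $\{\delta_m\}$ be of Fejér type.*

*(i) If $\{X_n\}$ is uniformly mixing, then $\mathcal E(\hat f)$ is thin.*

*(ii) If $\phi(n)=O((\ln n)^{-\gamma})$ with $0<\gamma<1/2$, then $\mathcal E(\hat f)$ is $\gamma$-thin.*

*(iii) If $\phi(n)=O((\ln n)^{-1/2})$, then $E[\hat f_n(x)-f(x)]^2=O(n^{-2\lambda/(1+2\lambda)})$ uniformly on $I$.*

**Proof.** The squared bias is $O(m^{-2\lambda})=O(m/n)$, so only the variance is at issue. Steps 1 to 3 limit the factor by which dependence can inflate a variance. Step 4 shows that the number of bad cells is at most a power of this factor.

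*Step 1. Conditional bounds.* For $1\le t\le N$ let $Y_t$ be a function of $X_t$, where the function may depend on $t$. Put $Y_t=0$ for $t>N$ and $T_{s,t}=\sum_{s<u\le t}Y_u$. Assume that $|Y_t|\le1$ and $E|T_{s,t}|\le1$ for all $s,t\ge0$. We claim that

$$E(|T_{0,N}|\mid\mathcal F_0)\le C. \tag{2.1}$$

If also $EY_t=0$ and $E(|Y_{s+1}|+\dots+|Y_{s+\ell}|\mid\mathcal F_s)\le B$ for all $s\ge0$, we claim that

$$|E(T_{0,N}|\mathcal F_0)|\le C(\phi(\ell)+B). \tag{2.2}$$

Fix $r$ with $\phi(r)\le1/16$ and put $a=r+16$. By Markov's inequality,

$$P(|T_{s,N}|>a\mid\mathcal F_s)\le P(|T_{s+r,N}|>16)+\phi(r)\le1/8. \tag{2.3}$$

Let $\Omega_s$ be the event that $|T_{s,t}|>2a$ for some $t\le N$. Let $\tau_s$ be the first such $t$, with $\tau_s=N$ off $\Omega_s$. On $\Omega_s\cap\{|T_{\tau_s,N}|\le a\}$ we have $|T_{s,N}|>a$. Using (2.3) at $s$ and at $\tau_s$ gives $\frac78P(\Omega_s|\mathcal F_s)\le\frac18$. Thus

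$$T_{s,N}=T_{s,\tau_s}+1_{\Omega_s}T_{\tau_s,N},\qquad|T_{s,\tau_s}|\le2a+1,\qquad P(\Omega_s|\mathcal F_s)\le1/7. \tag{2.4}$$

Hence the finite number $\Gamma=\max_s\|E(|T_{s,N}|\mid\mathcal F_s)\|_\infty$ satisfies $\Gamma\le2a+1+\Gamma/7$. This proves (2.1).

For (2.2), let $\Gamma'=\max_s\|E(T_{s,N}|\mathcal F_s)\|_\infty$. Given $s$, put $u=\min(s+\ell,N)$ and $Z=T_{u,\tau_u}$. Then $Z$ is a function of $\{X_t,t>s+\ell\}$. By (2.4), $|E(T_{u,N}-Z|\mathcal F_u)|\le\Gamma'/7$. Since $ET_{u,N}=0$, it follows that $|EZ|\le\Gamma'/7$. By (1.1),

$$|E(T_{s,N}|\mathcal F_s)|\le B+\Gamma'/7+|E(Z|\mathcal F_s)|\le B+2\Gamma'/7+2(2a+1)\phi(\ell).$$

Taking the maximum over $s$ proves (2.2).

As a first consequence, there is a constant $C_1$ such that, whenever $|g|\le1$, $E|g|\le h$ and $N\le1/h$,

$$E(S_N(|g|)\mid\mathcal F_0)\le C_1,\qquad\mathrm{Var}\,S_N(g)\le C_1Nh. \tag{2.5}$$

The first bound is (2.1). The second follows from it, because

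$$ES_N(|g|)^2\le\sum_{t\le N}E\Big[|g(X_t)|\Big(1+2E\Big(\sum_{t<u\le N}|g(X_u)|\ \Big|\ \mathcal F_t\Big)\Big)\Big].$$

*Step 2. A Bessel inequality over dyadic lengths.* Let $\mathcal J$ be a finite set of positive integers $j$ with $\phi(2^j)\le1/16$. For $j\in\mathcal J$ let $g_j$ satisfy

$$Eg_j=0,\quad ES_N(g_j)^2\le N2^{-j}\ \ (N\le2^j),\quad|g_j|\le b_j,\quad E(S_\ell(|g_j|)\mid\mathcal F_0)\le b_j. \tag{2.6}$$

Let $U_j=S_{N_j}(g_j)$, where $0\le N_j\le2^j$. We claim that

$$\sum_{j\in\mathcal J}[E(U_j|\mathcal F_0)]^2\le C\Big(\phi(\ell)^2+\sum_{j\in\mathcal J}b_j^2\Big). \tag{2.7}$$

We first show that the $U_j$ are almost orthogonal. Let $i<j$ be in $\mathcal J$ and put $p=[(j-i-1)/2]$. Write $U^{(s)}$ for $U$ shifted in time by $s$, and let $s$ run over the $2^p$ values $r2^{i+1}$, $0\le r<2^p$.

The variable $U_j^{(s)}-U_j$ is a difference of two sums of $\min(s,N_j)$ consecutive terms. Its $L^2$ norm is therefore at most $2(s2^{-j})^{1/2}\le2^{1-p/2}$.

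Successive variables $U_i^{(s)}$ depend on blocks more than $2^i$ apart. By (1.1), doubling the number of terms in their sum at most triples its variance. Hence $\|\sum_sU_i^{(s)}\|_2^2\le3^p$. Averaging the identity $EU_iU_j=EU_i^{(s)}U_j^{(s)}$ over $s$, we get

$$|EU_iU_j|\le(\sqrt3/2)^p+2^{1-p/2}.$$

This decays geometrically in $j-i$. So there is an absolute constant $C_0$ such that $\|\sum_jc_jU_j\|_2\le C_0$ whenever $\sum_jc_j^2=1$, whatever the $N_j$.

For such a vector $(c_j)$, put $B=(\sum_jb_j^2)^{1/2}$ and

$$Y_t=(C_0+B)^{-1}\sum_jc_jg_j(X_t)1_{\{t\le N_j\}}.$$

Then $|Y_t|\le1$. Each $(C_0+B)T_{s,t}$ is a shift of a sum $\sum_jc_jU_j$ with smaller $N_j$, so $E|T_{s,t}|\le1$. Thus (2.2) applies with $B/(C_0+B)$ in place of $B$, and gives

$$\Big|\sum_jc_jE(U_j|\mathcal F_0)\Big|\le C(\phi(\ell)+B).$$

The supremum over a countable dense set of unit vectors yields (2.7).

*Step 3. The inflation factor.* Fix an integer $d$ with $2^{d-1}\ge1+2\lambda$. Let $\Lambda_k$ be the least number, not smaller than 1, such that

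$$\mathrm{Var}\,S_N(g)\le\Lambda_kNh\quad\text{whenever}\quad|g|\le1,\ \ E|g|\le h\le h_{k-1},\ \ N\le1/h_{k+d}. \tag{2.8}$$

It is finite because $\mathrm{Var}\,S_N(g)\le N^2h$. We claim that for all large $k_1$,

$$\sum_{k\ge k_1}2^{-k}(\ln\Lambda_k)^2\le C\big(\phi(\ell)^2+2^{-k_1}\big),\qquad\text{where }\ell=1/h_{k_1-1}. \tag{2.9}$$

Let $k\ge k_1$. Rounding $h$ up to a power of 2, we can choose an integer $i=i_k\ge2^{k-1}$ and a function $g$, with $|g|\le1$ and $E|g|\le2^{-i}$, such that the nondecreasing sequence

$$w_j=\max\Big\{1,\ \max_{N\le2^j}2^iN^{-1}\mathrm{Var}\,S_N(g)\Big\}$$

is at least $\Lambda_k/4$ at $j=2^{k+d}$. By (2.5), $w_i\le C$. For $j\ge i$ put

$$g_j=(w_j2^{j-i})^{-1/2}(g-Eg),\qquad\epsilon_{k,j}=\max_{N\le2^j}\|E(S_N(g_j)|\mathcal F_0)\|_2.$$

Since $\ell\le2^i$, (2.5) shows that (2.6) holds with $b_j=C2^{-(j-i)/2}$.

If $2^j<N\le2^{j+1}$, split $S_N(g_j)$ after $2^j$ terms and condition the second part on the past. This gives $ES_N(g_j)^2\le N2^{-j}+2\epsilon_{k,j}$. Hence $w_{j+1}\le w_j(1+2\epsilon_{k,j})$, and

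$$\ln\Lambda_k\le C+2\sum_{i\le j<2^{k+d}}\epsilon_{k,j}.$$

For a single index, (2.7) gives $\epsilon_{k,j}\le C(\phi(\ell)+2^{-(j-i)/2})$. We use this for $j<i+k$. On the remaining indices $\mathcal J_k=\{j:i_k+k\le j<2^{k+d}\}$ we use the Cauchy–Schwarz inequality. The result is

$$2^{-k}(\ln\Lambda_k)^2\le C2^{-k}(1+k^2\phi(\ell)^2)+C\sum_{j\in\mathcal J_k}\epsilon_{k,j}^2. \tag{2.10}$$

The sets $\mathcal J_k\subset[2^{k-1},2^{k+d})$ are disjoint when $k$ runs through one residue class modulo $d+1$. Also, the sum of $b_j^2$ over $\mathcal J_k$ is at most $C2^{-k}$. Applying (2.7) to finite unions of these sets within each class, and taking expectations, gives

$$\sum_{k\ge k_1}\sum_{j\in\mathcal J_k}\epsilon_{k,j}^2\le C(\phi(\ell)^2+2^{-k_1}).$$

Summing (2.10) now proves (2.9).

*Step 4. Counting bad cells.* Say that $n$ belongs to generation $k$ if $1/h_k\le m(n)<1/h_{k+1}$. In that case $n\le1/h_{k+d}$. Let $C_*$ be a constant to be chosen. Call $x$ *$k$-bad* if

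$$\mathrm{Var}\,\hat f_n(x)>C_*m(n)/n$$

for some $n$ of generation $k$, and call this $n$ a witness. Each point of $\mathcal E(\hat f)$ is $k$-bad for infinitely many $k$. Let $M_k$ be the number of $k$-cells containing a $k$-bad point, or 1 if there is none. We claim that for large $k$,

$$M_k\le C(2^k\Lambda_k)^5. \tag{2.11}$$

Assume there is a $k$-bad point, and write $\Lambda=\Lambda_k$. Choose one bad point, with a witness, in each cell that has one. Keep those in the even cells or those in the odd cells, whichever are more numerous. The range $[1,1/h_{k+d}]$ is covered by at most $C2^k\Lambda$ intervals of the form $[y,y(1+1/\Lambda)]$. So there are

$$M'\ge M_k/(C2^k\Lambda)$$

bad points $x_r$, at mutual distances at least $h_k$, whose witnesses satisfy $n\le n_r\le n(1+1/\Lambda)$. Here $n$ is the smallest of these witnesses. Retain $M=\min(M',1/h_{k-1})$ of the points.

Put $m=m(n)$, $h=1/m$ and $m_r=m(n_r)$. Then $h\le h_k$, $Mh\le h_{k-1}$ and $m\le m_r\le4m$. Let $g_r=c\,\delta_{m_r}(x_r,\cdot)/m_r$, so that

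$$|g_r(t)|\le cA/(1+m^2(t-x_r)^2).$$

The $x_r$ are at least $1/m$ apart. We can therefore fix $c>0$, depending only on $A$ and $\|f\|_\infty$, so that $\sum_r|g_r|\le1$ and $E|g_r|\le h$.

Let $v_r(N)=\mathrm{Var}\,S_N(g_r)/(Nh)$. Badness gives $v_r(n_r)\ge c^2C_*/4$. By (2.8), a sum of $n_r-n$ consecutive terms has variance at most $nh$. Hence $v_r(n)^{1/2}\ge cC_*^{1/2}/2-1$. Choose $C_*$ so large that this forces

$$v_r(n)\ge C_1+1\quad\text{for all }r. \tag{2.12}$$

Now let $\bar w_j=\max_{N\le2^j}M^{-1}\sum_rv_r(N)$ and $j_1=[\log_2m]$. By (2.5), $\bar w_{j_1}\le C_1$. Take $j_1\le j<2^{k+d}$ and $N'\le2^j$, and put

$$Z_r=E(S_{N'}(g_r-Eg_r)\mid\mathcal F_0).$$

For each choice of signs, $g=\sum_r\pm g_r$ satisfies the conditions in (2.8) with $Mh$ in place of $h$. Since $h2^j\ge1/2$, (2.1) applies to $Y_t=(g(X_t)-Eg)/(16\Lambda Mh2^j)^{1/2}$, $t\le N'$. It applies in the same way to a single $g_r$. Therefore

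$$\sum_r|Z_r|\le C(\Lambda Mh2^j)^{1/2},\qquad\max_r|Z_r|\le C(\Lambda h2^j)^{1/2},$$

and so $\sum_rZ_r^2\le C\Lambda h2^jM^{1/2}$. By the Cauchy–Schwarz inequality,

$$\sum_r\Big|\mathrm{Cov}\Big(\sum_{-2^j<t\le0}g_r(X_t),\,S_{N'}(g_r)\Big)\Big|\le(M\Lambda h2^j)^{1/2}\Big(\sum_rEZ_r^2\Big)^{1/2}\le C\Lambda h2^jM^{3/4}.$$

Splitting sums of length $2^j+N'$ after $2^j$ terms, we obtain $\bar w_{j+1}\le\bar w_j+C\Lambda M^{-1/4}$. Together with (2.12), this gives

$$C_1+1\le C_1+C2^k\Lambda M^{-1/4},$$

that is, $M\le C(2^k\Lambda)^4$. By (2.9), $\ln\Lambda_k=O(2^{k/2})$, so this bound is smaller than $1/h_{k-1}$ for large $k$. Then $M=M'$, and (2.11) follows.

We can now prove the three parts.

(i) By (2.11), $\ln M_k\le C(k+\ln\Lambda_k)$. By (2.9), $\sum_k2^{-k}(\ln M_k)^2<\infty$.

(ii) Here $\phi(1/h_{k-1})=O(2^{-\gamma k})$. Keeping only the first term in (2.9) gives $\ln\Lambda_k=O(2^{k(1/2-\gamma)})$. By (2.11), the same bound holds for $\ln M_k$.

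(iii) The same computation shows that $\Lambda_k$ is bounded. For $n$ of generation $k$, apply (2.8) to $g=c\,\delta_m(x,\cdot)/m$ and $h=1/m$. This gives $\mathrm{Var}\,\hat f_n(x)\le c^{-2}\Lambda_km/n$ for all $x\in I$. □

**Remark 2.2.** The variance bounds above use only the boundedness of $f$. The proof of Part (iii) therefore also proves Parts (ii) and (iii) of Theorem 2.4 of Ahmad (1980). We have not used the argument given there. Its inequality (2.20) requires $E|\delta_m|^r/E\delta_m^2$ to be bounded for $r>2$, whereas this ratio equals $m^{r-2}$ for the rectangular kernel. We make no claim about strong mixing.

## 3. Examples and Lower Bounds.

We now show that every thin set can be exceptional, and that a change of estimator does not help.

**THEOREM 3.1.** *Let $D\subset I$ be thin.*

*(i) For every strictly positive density $f_0\in\mathrm{Lip}(\lambda)$ there is a strictly stationary, uniformly mixing sequence with marginal density $f_0$ such that $D\subset\mathcal E(\hat f)$ for every delta sequence of Fejér type.*

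*(ii) Let $\tilde f$ be any estimator and let $\mu$ be a finite Borel measure carried by $D$. There is a strictly stationary, uniformly mixing sequence with marginal density in $\mathrm{Lip}(\lambda)$ such that $\mu$-almost every point belongs to $\mathcal E(\tilde f)$.*

*(iii) If $D$ is $\gamma$-thin, $0<\gamma<1/2$, then the sequences in (i) and (ii) can be chosen with $\phi(n)=O((\ln n)^{-\gamma})$.*

**Proof.** By divergence we mean Kullback–Leibler divergence. We use its chain rule and Pinsker's inequality, which bounds the total variation distance by the square root of half the divergence; see Tsybakov (2009, Chapter 2) for the latter. For two random signs with means $\theta,\theta'\in[-\frac12,\frac12]$, the divergence is at most the chi-square distance, and hence at most $\frac43(\theta-\theta')^2$.

*Step 1. A sequence of signs that amplifies a bias.* Fix integers $L\ge1$ and $q\ge32$, and put $R=2\cdot4^{Lq}$. For $1\le l\le L$ let

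$$J_l=\{(L-l)q+1,\dots,(L-l+1)q\}.$$

Let $\kappa_j(y)$ be the point of $[-4\cdot2^j,4\cdot2^j]$ nearest to $y$. Let $W_{l,t}$, for $0\le l\le L$ and all integers $t$, be independent and uniform on $[-1,1]$. Given $\theta$ with $0\le\theta\le\frac122^{-Lq}$, define layers of signs recursively. Put $\xi_{l,t}=1$ if $W_{l,t}\le\theta_{l,t}$ and $\xi_{l,t}=-1$ otherwise, where

$$\theta_{0,t}=\theta,\qquad\theta_{l,t}=\frac4q\sum_{j\in J_l}4^{-j}\kappa_j\Big(\sum_{s=1}^{4^j}\xi_{l-1,t-s}\Big)\quad(l\ge1). \tag{3.1}$$

Since $16/q\le1/2$,

$$|\theta_{l,t}|\le\tfrac122^{-(L-l)q}. \tag{3.2}$$

The output $\xi_t=\xi_{L,t}$ is strictly stationary, and $\xi_t$ depends only on the $W_{l,s}$ with $t-R\le s\le t$. We claim the following.

(a) The conditional laws of $\{\xi_t,t\ge1\}$, given any two values of $\{W_{l,s},s\le0\}$, have divergence at most $4096L/q$.

(b) The laws of $(\xi_1,\dots,\xi_N)$ under $\theta$ and $\theta'$ have divergence at most $\frac43(N+R)(\theta-\theta')^2$.

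(c) The mean $e(\theta)=E\xi_t$ is continuous, $e(0)=0$, and $e(\theta)\ge2^L\theta$.

(d) If $\theta=0$, then $E(\xi_1+\dots+\xi_N)^2\ge4^L(N-R)$ for all $N\ge0$.

For (a), reveal all layers at times $t=1,2,\dots$ in turn. Given the earlier signs, those at time $t$ are independent with means $\theta_{l,t}\in[-\frac12,\frac12]$. If the signs at times $1,\dots,t-1$ are held fixed, a change of the past leaves $\theta_{0,t}$ unchanged. For $l\ge1$ it changes $\theta_{l,t}$ by at most $(32/q)\sum_{j\in J_l}2^{-j}1_{\{t\le4^j\}}$. The squares of these bounds sum over $t\ge1$ to

$$(32/q)^2\sum_{i,j\in J_l}2^{-|i-j|}\le3072/q.$$

The chain rule gives (a).

For (b), note that $(\xi_1,\dots,\xi_N)$ is a function of $N+R$ signs of layer 0 and of independent variables whose law does not involve $\theta$.

For (c) and (d), let $F(\vartheta)=E\kappa_j(\eta_1+\dots+\eta_{4^j})$, where the $\eta_s$ are independent signs with means $\vartheta_s$. Suppose that $\sum_s|\vartheta_s|\le2^j$. The sum $\Sigma$ of all the signs except $\eta_s$ then has $E\Sigma^2\le2\cdot4^j$. So, on this convex set,

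$$\frac{\partial F}{\partial\vartheta_s}=\tfrac12E[\kappa_j(\Sigma+1)-\kappa_j(\Sigma-1)]\ge P(|\Sigma|\le3\cdot2^j)\ge\tfrac12. \tag{3.3}$$

Run (3.1) twice with the same $W$, from nonrandom inputs $\theta_{0,t}\le\theta'_{0,t}$. We use two pairs of inputs. In the first they are the constants 0 and $\theta$. In the second they equal $-1$ and $1$ at a single time $s_0$, and vanish elsewhere. By monotonicity, $\theta_{l,t}\le\theta'_{l,t}$ for all $l$ and $t$. Put

$$d_{l,t}=E(\xi'_{l,t}-\xi_{l,t})=E(\theta'_{l,t}-\theta_{l,t}).$$

Given the variables $W$ of layers $0,\dots,l-2$, the signs of layer $l-1$ are independent within each run. For $j\in J_l$, their means over any $4^j$ consecutive times lie in the convex set above. This follows from (3.2) when $l\ge2$, and from the choice of inputs when $l=1$. Integrating (3.3) along a segment and taking expectations gives

$$d_{l,t}\ge\frac2q\sum_{j\in J_l}4^{-j}\sum_{s=1}^{4^j}d_{l-1,t-s}. \tag{3.4}$$

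For the first pair of inputs, $d_{l,t}$ does not depend on $t$, and (3.4) yields $e(\theta)-e(0)\ge2^L\theta$. Also $e(0)=0$ by symmetry, and $e$ is a polynomial. This proves (c).

For the second pair, summing (3.4) over $t$ yields $\sum_td_{L,t}\ge2^{L+1}$. In terms of the sequence with $\theta=0$, we have $d_{L,t}=2E(\xi_{0,s_0}\xi_t)$, which vanishes unless $s_0\le t\le s_0+R$. Hence

$$E[\xi_{0,s_0}(\xi_1+\dots+\xi_N)]\ge2^L\qquad(1\le s_0\le N-R).$$

The $\xi_{0,s}$ are orthonormal, so Bessel's inequality gives (d).

*Step 2. The observations.* Let $D_k$ and $M_k$ be as in Definition 1.4. We may assume that each $D_k$ is nonempty. Put

$$L_k=k^2+\lceil\log_2M_k\rceil,\qquad q_k=[\lambda2^{k-1}/L_k],\qquad R_k=2\cdot4^{L_kq_k}\le2h_k^{-\lambda}.$$

Thinness gives $\sum_k2^{-k}L_k^2<\infty$. In particular $q_k\to\infty$. From now on $k\ge k_0$, where $k_0\ge2$ is so large that $q_k\ge32$ for all these $k$. Then

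$$L_k/q_k\le C2^{-k}L_k^2,\qquad4^{L_k}\ge4^{k^2}M_k. \tag{3.5}$$

Let $\omega=(\omega_k)$ be a sequence in $[0,1]$. Take independent sign sequences $\xi^{(k)}$ from Step 1, with parameters $L_k$, $q_k$ and $\theta_k$. By (c), we can choose $\theta_k$ as a function of $\omega_k$ so that

$$E\xi_t^{(k)}=\omega_kh_k^\lambda,\qquad0\le\theta_k\le2^{-L_k}h_k^\lambda. \tag{3.6}$$

These values are allowed in Step 1, since $2^{-L_kq_k}\ge h_k^{\lambda/2}$. If $\omega_k=0$, then $\theta_k=0$.

By smoothing an indicator, choose $u_k^+$ with $0\le u_k^+\le1$ that equals 1 within distance $h_k$ of $D_k$, vanishes beyond distance $2h_k$, and has $r$-th derivative $O(h_k^{-r})$ for each $r$. Let $u_k^-(t)=u_k^+(t-2)$.

Let $f_0$ be as in (i); for (ii), fix any such density. Let $c_0$ be its minimum on $[-1,4]$, so that $0<c_0\le1/5$. Put

$$c_k=c_02^{-k},\qquad\pi_k=2c_k\int u_k^+,\qquad p_k^\pm=u_k^\pm\Big/\int u_k^+.$$

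Since $h_k\le\int u_k^+\le5M_kh_k$,

$$c_kh_k\le\pi_k\le M_kh_k. \tag{3.7}$$

The function $f_0-\sum_kc_k(u_k^++u_k^-)$ is positive. Write it as $\pi_0p_0$, where $p_0$ is a density. Then $\pi_0+\sum_k\pi_k=1$.

Let $K_1,K_2,\dots$ be iid labels with these probabilities, independent of the variables $W$. Put $\nu_k(t)=\#\{s\le t:K_s=k\}$. Using a fresh uniform variable at each time, draw $X_t$ as follows:

- if $K_t=0$, draw it from $p_0$;
- if $K_t=k$, draw it from $p_k^+$ or $p_k^-$ according to the sign $\xi^{(k)}_{\nu_k(t)}$.

Shifting the time index of the $k$-th array $W$ by $\nu_k(1)$ does not change the joint law of the arrays and the later labels. Hence $\{X_t\}$ is strictly stationary. Its marginal density is

$$f_\omega=f_0+\sum_kc_k\omega_kh_k^\lambda(u_k^+-u_k^-). \tag{3.8}$$

The functions $h_k^\lambda u_k^\pm$ are bounded in the norm of $\mathrm{Lip}(\lambda)$, and $\sum_kc_k<\infty$. So $f_\omega\in\mathrm{Lip}(\lambda)$.

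*Step 3. The mixing coefficients.* Condition on the labels and the fresh uniform variables up to time $t$, and on the $k$-th array up to index $\nu_k(t)$, for every $k$. This determines $X_1,\dots,X_t$. After the arrays are shifted by $\nu_k(t)$, the unused variables have their original joint law. So the conditional law of $(X_{t+n},X_{t+n+1},\dots)$ depends only on the pasts of the shifted arrays.

Fix $k_1$ and change these pasts in two stages. A change for $k\le k_1$ has no effect from time $t+n$ on, provided that each such label $k$ occurs at least $R_k$ times among $K_{t+1},\dots,K_{t+n-1}$. A change for $k>k_1$ costs divergence at most $4096\sum_{k>k_1}L_k/q_k$, by (a) and independence.

The unconditional law is a mixture of the conditional ones. By Pinsker's inequality and (3.5), for every $\omega$,

$$\phi(n)\le\sum_{k_0\le k\le k_1}P(\nu_k(n-1)<R_k)+C\Big(\sum_{k>k_1}2^{-k}L_k^2\Big)^{1/2}. \tag{3.9}$$

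Letting $n\to\infty$ and then $k_1\to\infty$ shows that the sequence is uniformly mixing.

Suppose that the cover is $\gamma$-thin. Then $L_k=O(2^{k(1/2-\gamma)})$, and the last term in (3.9) is $O(2^{-\gamma k_1})$. Let $k_1$ be the largest integer with $h_{k_1}^{-\lambda-2}\le n^{1/2}$, so that $2^{k_1}$ is of order $\ln n$. For $k\le k_1$, (3.7) gives $R_k/\pi_k\le Ch_k^{-\lambda-2}\le Cn^{1/2}$. By Chebyshev's inequality, each probability in (3.9) is then at most $Cn^{-1/2}$ for large $n$. Thus $\phi(n)=O((\ln n)^{-\gamma})$. Part (iii) will therefore follow once (i) and (ii) are proved with sequences from this family.

In the remaining steps we use the sample sizes

$$n_k=\lceil(4^{k/\lambda}/h_k)^{1+2\lambda}\rceil,\qquad\text{for which}\quad m(n_k)h_k\sim4^{k/\lambda}. \tag{3.10}$$

By (3.7), $n_k\pi_k\ge c_0h_k^{-2\lambda}\ge2R_k$ for large $k$.

*Step 4. Proof of (i).* Take $\omega=0$, so that the marginal density is $f_0$. Let $x\in D_k$, $n=n_k$, $m=m(n)$ and $g=\delta_m(x,\cdot)$. We have $u_k^+-u_k^-=1$ within distance $h_k$ of $x$. By Definition 1.2(i) and (3.10),

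$$\int g(u_k^+-u_k^-)\ge1-4A/(mh_k)\ge\tfrac12$$

for large $k$. Hence $\Delta=\frac12\int g(p_k^+-p_k^-)\ge c_k/(2\pi_k)$. Writing $K$ for the sequence of labels,

$$E(S_n(g)\mid K,\xi^{(k)})-E(S_n(g)\mid K)=\Delta\sum_{s=1}^{\nu_k(n)}\xi_s^{(k)}.$$

The second moment of the left side is at most $\mathrm{Var}\,S_n(g)$. By (d),

$$\mathrm{Var}\,S_n(g)\ge\Delta^24^{L_k}(n\pi_k-R_k)\ge c_k^24^{L_k}n/(8\pi_k).$$

It follows from (3.5), (3.7) and (3.10) that

$$\frac nm\mathrm{Var}\,\hat f_n(x)\ge\frac{c_k^24^{k^2}}{8mh_k}\to\infty\qquad(k\to\infty).$$

Every point of $D$ lies in infinitely many $D_k$, so (i) follows.

*Step 5. Proof of (ii).* Let the $\omega_k$ be independent, with $\omega_k$ uniform on $\{1/k,2/k,\dots,1\}$. Put

$$r_k(x,\omega)=E_\omega[\tilde f_{n_k}(x)-f_\omega(x)]^2.$$

This is jointly measurable in $(x,\omega)$, since the observations are measurable functions of $\omega$ and of variables whose law does not involve $\omega$.

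Suppose that $\omega$ and $\omega'$ differ only in the $k$-th coordinate. Condition on the labels and use (b), (3.6), (3.7) and (3.5). The two laws of $(X_1,\dots,X_{n_k})$ have divergence at most

$$\tfrac43(n_k\pi_k+R_k)4^{-L_k}h_k^{2\lambda}\le C4^{k(1+2\lambda)/\lambda-k^2}.$$

For large $k$, their total variation distance is therefore at most $1/2$. On the other hand, for $x\in D_k$, (3.8) gives

$$|f_\omega(x)-f_{\omega'}(x)|\ge\Delta_k,\qquad\text{where }\Delta_k=c_kh_k^\lambda/k.$$

For every real $y$ we then have $(y-f_\omega(x))^2+(y-f_{\omega'}(x))^2\ge\Delta_k^2/2$. Integrating against the minimum of the two laws gives

$$r_k(x,\omega)+r_k(x,\omega')\ge\Delta_k^2/4.$$

So, with the other coordinates fixed, at most one value of $\omega_k$ gives $r_k(x,\omega)<\Delta_k^2/8$. By (3.10), for large $k$ and each $x\in D_k$,

$$n_k^{2\lambda/(1+2\lambda)}r_k(x,\omega)\ge c_0^24^k/(8k^2) \tag{3.11}$$

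with probability at least $1-1/k$ over $\omega$.

Let $x\in\limsup_kD_k$. These probabilities tend to 1 along an infinite set of $k$, so almost surely (3.11) holds for infinitely many $k$. Thus $x\in\mathcal E(\tilde f)$ for almost every $\omega$. By Fubini's theorem, there is one $\omega$ for which this holds at $\mu$-almost every $x$. □

**Remark 3.2.** In these examples the density of $X_t$, given the past and all the sign sequences, has the form $f_0+\sum_k\pm c_k(u_k^+-u_k^-)$. Hence the density of $X_t$ given $X_1,\dots,X_{t-1}$ lies between $f_0/2$ and $3f_0/2$. The customary assumption of bounded joint densities would therefore not reduce the exceptional sets.

Also, a single point is $\gamma$-thin for every $\gamma<1/2$. Taking $\mu$ to be a point mass shows that the exponent $1/2$ in Theorem 2.1(iii) cannot be lowered for any estimator.

Finally we express the results through Hausdorff measure. A gauge is a continuous increasing function $G$ on $[0,1]$ with $G(0)=0$ and $G(t)/t$ nonincreasing. Let $\mathcal H^G$ be the corresponding Hausdorff measure. We consider strictly stationary sequences with marginal density in $\mathrm{Lip}(\lambda)$.

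**THEOREM 3.3.** *Let $G$ be a gauge.*

*(i) There is an estimator $\tilde f$ with $\mathcal H^G(\mathcal E(\tilde f))=0$ for every uniformly mixing sequence if and only if*

$$\liminf_{t\to0}\frac{\ln(1/G(t))}{(\ln(1/t))^{1/2}}>0. \tag{3.12}$$

*(ii) Let $0<\gamma<1/2$. There is an estimator $\tilde f$ with $\mathcal H^G(\mathcal E(\tilde f))=0$ for every sequence with $\phi(n)=O((\ln n)^{-\gamma})$ if and only if*

$$\lim_{t\to0}\frac{\ln(1/G(t))}{(\ln(1/t))^{1/2-\gamma}}=\infty. \tag{3.13}$$

*In either case, when the condition holds, every estimator (1.2) of Fejér type has the property.*

**Proof.** (i) For a thin set, $\ln M_k=o(2^{k/2})$. Under (3.12) this gives $\sum_kM_kG(h_k)<\infty$, and hence $\mathcal H^G(\limsup_kD_k)=0$. Sufficiency now follows from Theorem 2.1(i).

Suppose that (3.12) fails. For $h_{k+1}<t\le h_k$ we have $G(t)\le G(h_k)$ and $\ln(1/t)\le2\ln(1/h_k)$. Therefore $\liminf_k2^{-k/2}\ln(1/G(h_k))=0$. For integers $k_1<k_2<\cdots$ write

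$$\ell_0=1,\qquad\ell_i=h_{k_i},\qquad Q_i=\lceil1/G(\ell_i)\rceil,\qquad P_i=Q_1\cdots Q_i.$$

We can choose the $k_i$ successively so that

$$2Q_i\ell_i\le\ell_{i-1},\qquad2^{-k_i}(\ln2P_i)^2\le2^{-i}. \tag{3.14}$$

Starting from $I$, divide each interval of stage $i-1$ into $Q_i$ equal parts, and keep the initial closed segment of length $\ell_i$ of each part. Stage $i$ consists of $P_i$ disjoint intervals and is covered by at most $2P_i$ of the $k_i$-cells. By (3.14), the intersection $D$ of all stages is thin.

Let $\mu$ be the probability measure on $D$ that gives mass $1/P_i$ to each interval of stage $i$. Consider an interval of length $t\in[\ell_i,\ell_{i-1})$, where $i\ge2$. It meets at most two intervals of stage $i-1$, and within each of them at most $Q_it/\ell_{i-1}+2$ intervals of stage $i$. Its mass is thus at most

$$\frac{2t}{\ell_{i-1}P_{i-1}}+\frac4{P_i}\le\frac{2tG(\ell_{i-1})}{\ell_{i-1}}+4G(\ell_i)\le6G(t).$$

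Consequently every set of full $\mu$-measure has $\mathcal H^G$-measure at least $1/6$. By Theorem 3.1(ii), every estimator has such an exceptional set for some uniformly mixing sequence.

(ii) Under (3.13), every $\gamma$-thin cover satisfies $\sum_kM_kG(h_k)<\infty$, and Theorem 2.1(ii) gives sufficiency. If (3.13) fails, then $\liminf_k2^{-k(1/2-\gamma)}\ln(1/G(h_k))<\infty$. We can then replace the second requirement in (3.14) by $\ln2P_i\le C2^{k_i(1/2-\gamma)}$. The resulting set $D$ is $\gamma$-thin, and Parts (ii) and (iii) of Theorem 3.1 complete the proof. □

**Remark 3.4.** Under uniform mixing alone, $\mathcal E(\hat f)$ is null for each gauge that equals $\exp(-c\sqrt{\ln(1/t)})$ near 0, with $c>0$. In particular it has Hausdorff dimension zero. If the square root is replaced by any smaller positive power, no estimator has the corresponding property.
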